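\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath,amsthm,algorithm,algpseudocode,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Filtered Gradient Tracking: Exact Dimension-Free Minimax Lagrangian Regret for Distributed Online Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
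\maketitle

\begin{abstract}
A network of agents tracks the minimizer of a sum of time-varying, smooth, strongly convex costs, using one local gradient and one exchange of messages per round. We ask how small the worst-case regret can be, and whether nonlinear mechanisms such as adaptive momentum can lower it. The network is any fixed strongly connected digraph, and messages are unrestricted. Each agent has its own known matrix bounds on curvature. The squared increments of the minimizer, and of the local gradients at the minimizer, have known budgets $Z$ and $Y$. We consider the Lagrangian dynamic regret and the cumulative tracking error. For each, the minimax value over all deterministic algorithms, in the worst case over dimension and horizon, is shown to equal the value of an $H^\infty$ filtering problem, with no loss in the constants. A linear time-invariant form of gradient tracking with finite memory comes arbitrarily close to this value. On paths, rings and square grids of diameter $D$, with common scalar curvature bounds of ratio $\kappa\ge2$, both values have order $\kappa^2Z+D^2\min\{\kappa^2Z,\kappa\sqrt{ZY},\kappa^2Y\}$, and an explicit recursion attains this order.
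\end{abstract}

\section{Introduction}

Consider $N$ agents placed at the nodes of a directed graph $\mathcal G$. Their common task is to follow the solution $p^t$ of
\begin{equation}\label{eq:problem}
\min_x\ f^t(x)\triangleq\sum_{i=1}^N f_i^t(x),\qquad t=0,1,\dots
\end{equation}
In round $t$, agent $i$ chooses a point $x_i^t$, observes $g_i^t=\nabla f_i^t(x_i^t)$, and sends a message to its out-neighbors. The curvature of $f_i^t$ lies between two matrices $M_i\prec L_i$. The usual setting is $M_i=\mu I$, $L_i=LI$. Diagonal matrices describe costs whose scale depends on both the agent and the coordinate, which is the situation that Adam-type methods are meant to exploit.

Let $q_i^t\triangleq\nabla f_i^t(p^t)$, so that $\sum_iq_i^t=0$. We measure the variation of the problem by
\begin{equation}\label{eq:budgets}
Z_T\triangleq\sum_{t=0}^{T-1}\sum_{i}\norm{p^t-p^{t-1}}^2_{M_i},\qquad
Y_T\triangleq\sum_{t=0}^{T-1}\sum_{i}\norm{q_i^t-q_i^{t-1}}^2_{L_i^{-1}}.
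\end{equation}
We set $p^{-1}=q_i^{-1}=0$, so that these sums include the initial conditions. Performance is measured by the \emph{tracking error} and the \emph{Lagrangian dynamic regret},
\begin{equation}\label{eq:losses}
J^0_T\triangleq\frac12\sum_{t=0}^{T-1}\sum_i\norm{x_i^t-p^t}_{M_i}^2,\qquad
J^1_T\triangleq\sum_{t=0}^{T-1}\sum_i\Big(f_i^t(x_i^t)-f_i^t(p^t)-\ip{q_i^t}{x_i^t-p^t}\Big).
\end{equation}
The second is the regret of the Lagrangian of the consensus problem at the optimal multipliers. When all agents play a common point $x^t$, it equals the usual dynamic regret $\sum_t(f^t(x^t)-f^t(p^t))$. Since $J_T^0\le J_T^1$, it also controls disagreement.

Carnevale, Farina, Notarnicola and Notarstefano~\cite{gtadam} proposed GTAdam for problem~\eqref{eq:problem}. It passes a gradient tracker through the nonlinear moment estimates of Adam~\cite{adam}. They gave a regret bound in terms of the variations of the minimizer and of the gradients, and reported better tracking than the linear scheme in experiments. This raises two questions. What is the best regret that any processing of the gradients can guarantee on a given network? Does that processing have to be nonlinear?

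\subsubsection*{Related work}
Three lines of work are relevant: regret bounds over networks, limits of first-order methods, and robust control.

Dynamic regret over networks was bounded for mirror descent in~\cite{shahrampour} and for gradient tracking in~\cite{zhangcdc}. The variation of the gradients at the optimal points was introduced in~\cite{zhang}, and $Y_T$ is a squared version of it. Path-length bounds with several consensus steps per round appear in~\cite{eshraghi}. The closest work to our upper bound is~\cite{sharma}, which certifies the regret of a parametrized family of tracking methods by semidefinite programming. These results bound particular algorithms. We know of no earlier lower bound that matches them jointly in the network, the curvature and the two variations.

For one agent, the squared path length was introduced in~\cite{lzhang} and treated with one gradient per round in~\cite{chang}. In~\cite{madden} the tracking error is bounded below by order $\sqrt\kappa$ times the drift, and this is matched by a method that queries old costs again. Gradient descent is optimal for a static class defined by inequalities at the minimizer~\cite{guille}. Adam and stochastic gradient descent are compared under drift in~\cite{sahu}. For static problems over networks, \cite{scaman} gives optimal orders in terms of the diameter and the spectral gap, and \cite{tian} gives exact rates of specific tracking methods. We borrow from~\cite{scaman} the use of two distant groups of agents and of Chebyshev polynomials.

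Sector conditions have been used to analyze and design linear algorithms in~\cite{lessard,svl,scherer}, and for time-varying costs in~\cite{vanscoy}. Optimality of linear strategies is classical in $H^\infty$ control~\cite{poolla} and in team theory~\cite{hochu,gattami}. Our proof uses four known ideas: convex interpolation~\cite{taylor}, superposition of time shifts in the lossless S-procedure~\cite{megretski}, least favorable Gaussian priors in high dimension~\cite{pinsker}, and the extraction of an algorithm from the dual of a worst-case problem~\cite{drori}.

\subsubsection*{Contribution}
Theorem~\ref{th:main} determines the minimax values of $J^0_T$ and $J^1_T$ under the budgets $Z_T\le Z$ and $Y_T\le Y$. It holds for every strongly connected digraph and all matrices $0\prec M_i\prec L_i$, which need not commute. Each value equals that of a filtering problem with delays. The upper bound comes from a linear algorithm that works in every dimension and for every horizon. The lower bound holds for all deterministic algorithms, in sufficiently high dimension and over a sufficiently long horizon. Thus adaptive momentum cannot improve on the best linear tracker in this worst case, even by a constant factor.

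Theorem~\ref{th:law} gives explicit bounds when $L_i=\kappa M_i$ with $\kappa\ge2$. For common scalar bounds on paths, rings and square grids, they match at the order
\[
\kappa^2Z+D^2\min\{\kappa^2Z,\ \kappa\sqrt{ZY},\ \kappa^2Y\}.
\]
The two variations therefore interact through their geometric mean, although the bounds in~\cite{gtadam,zhang,sharma} add them.

The scope of these results is as follows. The graph, the curvature bounds and the ratio $Y/Z$ are known, and message sizes are not limited. The hard costs change their Hessians over time, so the lower bounds do not cover the smaller class in which gradients vary slowly at \emph{every} point. The agent regret of~\cite{gtadam} is determined only up to a factor $\kappa$ (Corollary~\ref{cor:agent}).

\subsubsection*{Organization and Notation}
Section~\ref{sec:inspiring} defines the class of algorithms. Section~\ref{sec:fgt} presents the method and the results, and Section~\ref{sec:analysis} proves the main theorem. Section~\ref{sec:examples} gives examples. The remaining proofs are in the appendices.

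Decisions are matrices $x\in\R^{n\times m}$, with $\ip xy=\operatorname{tr}(x^\top y)$ and $\norm x_Q^2=\ip x{Qx}$. The curvature bounds are $n\times n$ and act on each column. The usual setting is $n=1$, with $m$ the dimension. Norms extend to complex vectors in the standard way. A variable without its agent index is the stack over agents, and $\one p$ stacks $N$ copies of $p$. A bar on a curvature matrix denotes the sum over agents, as in $\bar M=\sum_iM_i$. The block-diagonal matrices with blocks $M_i$ and $L_i$ are $\bM$ and $\bL$. The variable $z$ stands for a delay of one round.

\section{Inspiring Algorithms}\label{sec:inspiring}

\subsection{Gradient tracking and GTAdam}
Gradient tracking~\cite{next,diging,quli} uses a doubly stochastic matrix $\mathcal W=(w_{ij})$ and the recursion
\[
x_i^{t+1}=\sum_jw_{ij}x_j^t-\alpha s_i^t,\qquad s_i^{t+1}=\sum_jw_{ij}s_j^t+g_i^{t+1}-g_i^t.
\]
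GTAdam replaces $s_i^t$ in the first update by a moving average of the tracker. Each coordinate is divided by the square root of a clipped and regularized moving average of its square. The first algorithm is linear in the observed gradients, while the second is not.

\subsection{General distributed algorithms}
Let $d(j,i)$ be the length of a shortest path from $j$ to $i$. Put $\delta_{ij}=\max\{1,d(j,i)\}$ and $D=\max_{i,j}\delta_{ij}$. Then
\begin{equation}\label{eq:triangle}
\delta_{ik}\le\delta_{ij}+\delta_{jk}.
\end{equation}
An \emph{algorithm} is a family of Borel maps giving each $x_i^t$ as a function of $\{g_j^s: 0\le s\le t-\delta_{ij}\}$. These are all the gradients that can reach agent $i$ in time. The definition covers both methods above, and allows arbitrary memory, messages and local processing.

\section{Filtered Gradient Tracking}\label{sec:fgt}

\begin{assumption}[Local curvature]\label{as:curv}
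There are symmetric matrices $0\prec M_i\prec L_i$ such that $f_i^t-\frac12\norm\cdot^2_{M_i}$ and $\frac12\norm\cdot^2_{L_i}-f_i^t$ are convex for all $i$ and $t$.
\end{assumption}
\begin{assumption}[Network]\label{as:net}
The digraph $\mathcal G$ is fixed and strongly connected.
\end{assumption}

For $\theta\in\{0,1\}$ and $Z,Y>0$, define the dimension-free minimax value
\begin{equation}\label{eq:value}
V_\theta(Z,Y)\triangleq\sup_{m,T}\ \inf_{\text{algorithms}}\ \sup\big\{J_T^\theta:\ Z_T\le Z,\ Y_T\le Y\big\}.
\end{equation}
The inner supremum is over costs satisfying Assumption~\ref{as:curv}.

Let $S_i=L_i-M_i$ and $C_i=(L_i+M_i)/2$. Given scalars $\nu_i>0$ with $\nu_i\ge\theta$, set
\begin{equation}\label{eq:weights}
A_i=C_i+\frac{\theta}{2\nu_i}S_i,\qquad Q_i=M_i+\frac{(\nu_i+\theta)^2}{4\nu_i}S_i,\qquad \Gamma_i=\nu_iS_i^{-1}.
\end{equation}
An \emph{admissible filter} is a real rational matrix $K(z)$, without poles in $|z|\le1$, whose $n\times n$ blocks have the form $K_{ij}(z)=\sum_{k\ge\delta_{ij}}K_{ij,k}z^k$. In Algorithm~\ref{alg:fgt}, the vector $A_i^{-1}o_i^t$ is a preconditioned local gradient step. The filter combines these steps as they arrive.

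\begin{algorithm}[H]
\caption{Filtered gradient tracking (for agent $i$)}\label{alg:fgt}
\begin{algorithmic}
\State initialization: $o_j^t=0$ for all $j$ and $t<0$
\For{$t=0,1,\dots$}
\State $x_i^t=\sum_j\sum_{k\ge\delta_{ij}}K_{ij,k}\,o_j^{t-k}$
\State $o_i^t=A_ix_i^t-\nabla f_i^t(x_i^t)$
\State send $o_i^t$, and forward newly received vectors, to the out-neighbors
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{definition}\label{def:cert}
A \emph{$\theta$-certificate} is a tuple $(\nu,K,a,b)$, with $\nu$ as above, $K$ admissible and $a,b\ge0$, such that
\begin{equation}\label{eq:cert}
\sum_i\Big\lVert\sum_jK_{ij}(z)(A_jp-q_j+e_j)-p\Big\rVert_{Q_i}^2
\le\sum_i\norm{e_i}_{\Gamma_i}^2+2|1-z|^2\Big(a\norm p_{\bar M}^2+b\sum_i\norm{q_i}^2_{L_i^{-1}}\Big)
\end{equation}
for all $|z|=1$ and all $p,q_i,e_i\in\mathbb C^n$ with $\sum_iq_i=0$.
\end{definition}

For fixed $\nu$, this is a convex $H^\infty$ constraint on $(K,a,b)$. It involves neither $m$ nor $T$. At $z=1$ it forces $K_{ij}(1)=\bar A^{-1}$. In steady state the agents therefore agree and their gradients sum to zero, as in gradient tracking.

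\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:curv} and~\ref{as:net} hold, and let $\theta\in\{0,1\}$.
\begin{enumerate}[label=(\roman*)]
\item For every $\theta$-certificate, Algorithm~\ref{alg:fgt} satisfies $J_T^\theta\le aZ_T+bY_T$ for all $m$ and $T$.
\item For all $Z,Y>0$, the minimax value is finite and
\begin{equation}\label{eq:main}
V_\theta(Z,Y)=\inf\big\{aZ+bY:\ (\nu,K,a,b)\text{ is a $\theta$-certificate}\big\}.
\end{equation}
The infimum is unchanged if $K$ is required to be a polynomial.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{sec:analysis}. Above the value~\eqref{eq:main}, any target is met by one linear algorithm with finite memory. Below it, there are a dimension and a horizon in which every algorithm misses the target. This includes GTAdam with any choice of parameters.

If all $M_i$ and $L_i$ are diagonal, the filter can be taken to act on each coordinate separately, as Adam does. Indeed, \eqref{eq:cert} is preserved when all blocks $K_{ij}$ are conjugated by one diagonal sign matrix, and we may average over the signs.

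\subsubsection*{Explicit bounds}
Suppose that $L_i=\kappa M_i$, so that each cost has condition number at most $\kappa$ in its own metric. An \emph{averaging matrix of range $r\ge1$} is a real block matrix $W$ such that:
\begin{itemize}
\item $W_{ij}=0$ whenever $d(j,i)>r$;
\item $W$ is self-adjoint for the inner product defined by $\bM$;
\item $W\one=\one$, and the eigenvalues of $W$ on the orthogonal complement of the consensus subspace lie in $[0,\frac12]$.
\end{itemize}
The projection $W_{ij}=\bar M^{-1}M_j$ is always an averaging matrix of range $D$. Algorithm~\ref{alg:explicit} is a delayed relative of exact diffusion and NIDS~\cite{exactdiff,nids}, with parameters $\gamma\in[0,1]$ and $\beta\in(0,1]$.

\begin{algorithm}[H]
\caption{Explicit filter (aggregate form)}\label{alg:explicit}
\begin{algorithmic}
\State initialization: $x^t=c^t=0$ for $t\le0$, and $\psi^t=0$ for $t<0$
\For{$t=0,1,\dots$}
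\State $\psi^t=x^t-\bL^{-1}g^t$
\State $c^{t+1}=c^{t+1-r}+\beta(I-W)x^{t+1-r}$
\State $x^{t+1}=(1-\gamma)\psi^t+\gamma W\psi^{t-r}-c^{t+1}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:law}
Let Assumptions~\ref{as:curv} and~\ref{as:net} hold with $L_i=\kappa M_i$ and $\kappa\ge2$. For $Z,Y>0$, put $\Phi\triangleq\min\{\kappa^2Z,\kappa\sqrt{ZY},\kappa^2Y\}$.
\begin{enumerate}[label=(\roman*)]
\item We have $V_0\le V_1\le\kappa^2Z+3D^2\Phi$. If $Y\le\kappa^2Z$, then $D$ can be replaced by the range $r$ of any averaging matrix. Algorithm~\ref{alg:explicit}, with suitable parameters, meets these bounds.
\item Suppose also that $\mathcal G$ is undirected and that the $M_i$ are diagonal. For some coordinate $k$, give agent $i$ the weight $\pi_i=(M_i)_{kk}/\bar M_{kk}$. If two sets of agents, each of weight at least $\frac14$, are at distance $D_0\ge1$, then
\[
V_0\ge c_0\,(\kappa^2Z+D_0^2\Phi),
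\]
where $c_0>0$ is an absolute constant.
\end{enumerate}
\end{theorem}
Appendices~\ref{app:upper} and~\ref{app:lower} contain the proof.

\subsubsection*{Agent regret}
Let $R_{T,i}=\sum_t(f^t(x_i^t)-f^t(p^t))$, and let $R_T$ be the same quantity at the average $\frac1N\sum_ix_i^t$. These are the two regrets of~\cite{gtadam}.

\begin{corollary}\label{cor:agent}
Let Assumptions~\ref{as:curv} and~\ref{as:net} hold with $n=1$, $M_i=\mu$ and $L_i=\kappa\mu$. The minimax value of $\frac1N\sum_iR_{T,i}$, defined as in~\eqref{eq:value}, lies between $V_0$ and $\kappa V_0$. That of $R_T$ is at most $\kappa V_0$.
\end{corollary}

\subsubsection*{Static set-up}
\begin{corollary}\label{cor:static}
Under the assumptions of Theorem~\ref{th:main}, suppose that $p^t$ and $q^t$ are constant for $t\ge0$. Then Algorithm~\ref{alg:fgt}, with any certificate, converges to the minimizer at a linear rate.
\end{corollary}
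Both corollaries are proved in Appendix~\ref{app:cor}.

\section{Analysis}\label{sec:analysis}

The idea is to view a gradient as a noisy measurement of $(p^t,q_i^t)$, with noise bounded by the current error of the agent. The upper bound filters this noise. For the lower bound we draw the measurements in advance from a Gaussian law, and then fit costs to them. Convex duality shows that the two bounds meet.

\subsection{Preparatory Lemmas}

Define the quadratic forms
\begin{align*}
\sigma_i(\xi,u)&\triangleq\tfrac14\norm\xi_{S_i}^2-\norm u^2_{S_i^{-1}},\\
\ell_i^\theta(\xi,u)&\triangleq\tfrac12\norm\xi^2_{M_i}+\theta\Big(\tfrac38\norm\xi_{S_i}^2-\tfrac12\ip u\xi-\tfrac12\norm u_{S_i^{-1}}^2\Big).
\end{align*}
Expanding both sides with~\eqref{eq:weights} gives the identity
\begin{equation}\label{eq:square}
\ell_i^\theta(\xi,u)+\tfrac{\nu_i-\theta}2\,\sigma_i(\xi,u)=\tfrac12\norm\xi_{Q_i}^2-\tfrac12\norm{u+(A_i-C_i)\xi}^2_{\Gamma_i}.
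\end{equation}
The first lemma is the two-point case of the interpolation theorem of~\cite{taylor}, written in our metrics.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $p,q,\xi,u\in\R^{n\times m}$. A function $f$ with curvature bounds $M_i,L_i$ and with
\[
\nabla f(p)=q,\qquad\nabla f(p+\xi)=q+C_i\xi-u
\]
exists if and only if $\sigma_i(\xi,u)\ge0$. In that case the maximum of $f(p+\xi)-f(p)-\ip q\xi$ over such functions is attained and equals $\ell_i^1(\xi,u)$.
\end{lemma}
See Appendix~\ref{app:interp} for the proof.

\begin{definition}\label{def:scenario}
A \emph{scenario} of length $T$ is a centered, jointly Gaussian family of vectors $p^t,q_i^t,\xi_i^t,u_i^t\in\R^n$, $0\le t<T$, with $\sum_iq_i^t=0$ and the following property. Put $y_i^t\triangleq C_ip^t-q_i^t+u_i^t$. For every $i$ and $t$, the pair $(\xi_i^t,u_i^t)$ is independent of the family
\begin{equation}\label{eq:known}
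\{p^t+\xi_i^t\}\cup\{y_j^s:\ s\le t-\delta_{ij}\}.
\end{equation}
Its \emph{profile} consists of the losses $\Lambda^\theta=\sum_{t,i}\E\,\ell_i^\theta(\xi_i^t,u_i^t)$ for $\theta=0,1$, the slacks $\Sigma_i=\sum_t\E\,\sigma_i(\xi_i^t,u_i^t)$, and the expectations $\hat Z,\hat Y$ of the sums~\eqref{eq:budgets}.
\end{definition}

Here $y_i^t$ will be the measurement of agent $i$, and $\xi_i^t$ an error that it cannot avoid. Degenerate Gaussian laws are allowed.

A scenario can be delayed by inserting zero rounds at the start. It can be prolonged by freezing $p,q$ and setting $\xi=u=0$. Neither operation changes its profile. Scalar multiples of scenarios, and sums of independent scenarios, are scenarios, and profiles add under such sums. Hence the profiles form a convex cone.

We write $\mathcal S_0$ for the scenario of length one in which $p^0$ is standard Gaussian, $\xi_i^0=-p^0$ and $q_i^0=u_i^0=0$. Its losses and all its slacks are positive.

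\begin{lemma}[From scenarios to costs]\label{lem:real}
Let $Z,Y>0$. If a scenario has $\hat Z\le Z$, $\hat Y\le Y$ and $\Sigma_i\ge0$ for all $i$, then $V_\theta(Z,Y)\ge\Lambda^\theta$.
\end{lemma}
See Appendix~\ref{app:real} for the proof. The lemma asks for the curvature constraint only in expectation and summed over time.

\begin{lemma}[From multipliers to a filter]\label{lem:filter}
Let $a,b,\varepsilon>0$, and let $\nu_i>0$ with $\nu_i\ge\theta$. Suppose that every scenario satisfies
\begin{equation}\label{eq:dual}
\Lambda^\theta+\varepsilon\Lambda^0+\sum_i\tfrac{\nu_i-\theta}2\,\Sigma_i\le a\hat Z+b\hat Y.
\end{equation}
Then $(\nu,K,a,b)$ is a $\theta$-certificate for some polynomial $K$.
\end{lemma}
See Appendix~\ref{app:filter} for the proof.

We also need a compact form of~\eqref{eq:cert}. The map $(p,q)\mapsto w$, $w_i=A_ip-q_i$, is a linear bijection from $\{(p,q):\sum_iq_i=0\}$ onto $(\R^n)^N$, with $p=\bar A^{-1}\sum_iw_i$. Let $K_\star$ have all its blocks equal to $\bar A^{-1}$, so that $K_\star w=\one p$. Let $Q$ and $\Gamma$ be block diagonal with blocks $Q_i$ and $\Gamma_i$. Put
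\[
\norm w_\Omega^2\triangleq2a\norm p^2_{\bar M}+2b\sum_i\norm{q_i}^2_{L_i^{-1}}.
\]
Then~\eqref{eq:cert} holds if and only if $K(z)=K_\star+(1-z)E(z)$, with $E$ free of poles in $|z|\le1$, and
\begin{equation}\label{eq:cert2}
\norm{K(z)e+E(z)v}_Q^2\le\norm e_\Gamma^2+\norm v^2_\Omega\qquad\text{for all }|z|=1\text{ and all }e,v.
\end{equation}
To see this, first take $z=1$ and $e=0$ in~\eqref{eq:cert}. Then substitute $v=(1-z)w$ for $z\ne1$, and use continuity.

\subsection{Proof of Theorem~\ref{th:main}}

\emph{Upper bound.} Along Algorithm~\ref{alg:fgt}, let
\[
\xi_i^t=x_i^t-p^t,\qquad u_i^t=C_i\xi_i^t-(g_i^t-q_i^t),\qquad e_i^t=u_i^t+(A_i-C_i)\xi_i^t.
\]
Lemma~\ref{lem:interp} shows that $\sigma_i(\xi_i^t,u_i^t)\ge0$, and that the corresponding term of $J_T^\theta$ is at most $\ell_i^\theta(\xi_i^t,u_i^t)$. By~\eqref{eq:square},
\begin{equation}\label{eq:energy}
J_T^\theta\le\frac12\sum_{t<T}\big(\norm{\xi^t}_Q^2-\norm{e^t}_\Gamma^2\big).
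\end{equation}
Let $w_i^t=A_ip^t-q_i^t$ and $v^t=w^t-w^{t-1}$. Then $o^t=w^t+e^t$. As sequences, therefore,
\begin{equation}\label{eq:loop}
\xi=K(w+e)-K_\star w=Ke+Ev.
\end{equation}
Both filters are causal, so setting $e^t=v^t=0$ for $t\ge T$ does not change $\xi^t$ for $t<T$. Apply Parseval's identity and~\eqref{eq:cert2} to each column. This gives
\[
\sum_{t<T}\norm{\xi^t}_Q^2\le\sum_{t<T}\norm{e^t}^2_\Gamma+2aZ_T+2bY_T.
\]
Together with~\eqref{eq:energy}, this proves (i) and the inequality $\le$ in~\eqref{eq:main}.

\emph{Finiteness.} Take $\theta=\nu_i=1$, so that $A_i=Q_i=L_i$, and take $K=z^DK_\star$. Since $\bar S\prec\bar L$, there is $\lambda<1$ such that
\[
\norm{K(z)e}_Q^2=\Big\lVert\sum_je_j\Big\rVert^2_{\bar L^{-1}}\le\lambda\Big\lVert\sum_je_j\Big\rVert^2_{\bar S^{-1}}\le\lambda\norm e^2_\Gamma.
\]
Also $\norm{(K(z)-K_\star)w}_Q\le D|1-z|\norm p_{\bar L}$. By Young's inequality, \eqref{eq:cert} holds with $b=0$ and $a$ large. Hence $V_0\le V_1<\infty$.

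\emph{Matching bound.} Fix $\varepsilon>0$. Maximize $\Lambda^\theta+\varepsilon\Lambda^0$ over the cone of profiles, subject to $\hat Z\le Z$, $\hat Y\le Y$ and $\Sigma_i\ge0$. By Lemma~\ref{lem:real}, the supremum is at most $V_\theta+\varepsilon V_0$. A small multiple of $\mathcal S_0$ satisfies all constraints strictly. Lagrange duality therefore gives $a,b,\lambda_i\ge0$ such that every scenario satisfies
\[
\Lambda^\theta+\varepsilon\Lambda^0+\sum_i\lambda_i\Sigma_i+a(Z-\hat Z)+b(Y-\hat Y)\le V_\theta+\varepsilon V_0.
\]
The zero scenario yields $aZ+bY\le V_\theta+\varepsilon V_0$. Large multiples of any scenario yield~\eqref{eq:dual} with $\nu_i=\theta+2\lambda_i$.

We check that $\nu_i>0$. This could fail only if $\theta=\lambda_i=0$. In that case, take a time-independent scenario with $p$ standard Gaussian and $\xi_j=-p$ for all $j$. For $j\ne i$ put $q_j=C_jp$ and $u_j=0$. Put $q_i=-\sum_{j\ne i}C_jp$ and $u_i=-\bar Cp$. All variables in~\eqref{eq:known} vanish, so this is a scenario. Its slacks $\Sigma_j$, $j\ne i$, are positive. Its loss $\Lambda^0$ grows linearly with the length, while $\hat Z$ and $\hat Y$ stay fixed. This contradicts~\eqref{eq:dual}.

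Lemma~\ref{lem:filter} now applies with $a+\varepsilon$ and $b+\varepsilon$. It gives a polynomial certificate of value at most $V_\theta+\varepsilon(V_0+Z+Y)$. Letting $\varepsilon\to0$ proves (ii). \hfill$\square$

\section{Examples}\label{sec:examples}

Throughout this section $L_i=\kappa M_i$ and $\kappa\ge2$.

\subsection{Paths, rings and grids}
Let $n=1$ and $M_i=\mu$. A path, ring or square grid with $N\ge2$ has two sets of at least $N/4$ nodes whose distance is of order $D$. Theorem~\ref{th:law} gives, up to absolute constants,
\[
V_0\asymp V_1\asymp\kappa^2Z+D^2\cdot
\begin{cases}
\kappa^2Y,&Y/Z\le\kappa^{-2},\\
\kappa\sqrt{ZY},&\kappa^{-2}\le Y/Z\le\kappa^2,\\
\kappa^2Z,&Y/Z\ge\kappa^2.
\end{cases}
\]
For $Y=Z$ the order is $(\kappa+D\sqrt\kappa)^2Z$. The network then costs only a constant factor as long as $D\le\sqrt\kappa$. A guarantee that is independent of the gradient variation is also possible, and its optimal order is $\kappa^2D^2Z$.

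\subsection{Networks with a given spectral gap}
Keep $n=1$ and $M_i=\mu$. Let $\mathcal W$ be symmetric, doubly stochastic and supported on the graph, with nontrivial eigenvalues in $[-\sigma_W,\sigma_W]$ for some $\sigma_W\in(0,1)$. Let $P$ be the Chebyshev polynomial of degree $k=\lceil(1-\sigma_W)^{-1/2}\rceil$. Then $P(1/\sigma_W)\ge1+k^2(1/\sigma_W-1)\ge2$. So $(P(\mathcal W/\sigma_W)/P(1/\sigma_W))^2$ is an averaging matrix of range $2k$. For $Y\le\kappa^2Z$ we obtain
\[
V_1\le\kappa^2Z+\frac{48\,\Phi}{1-\sigma_W}.
\]
The order of this bound is attained on paths, where lazy Metropolis weights have $1-\sigma_W\asymp D^{-2}$.

\subsection{Coordinates that are observed locally}
Take a path, $n=N$, and diagonal matrices with $(M_i)_{kk}=2^{-|i-k|}$. Thus coordinate $k$ matters mostly to agents near $k$. For each $k$, the lazy Metropolis chain with these stationary weights has conductance at least $1/8$. By Cheeger's inequality, a fixed power of these chains, one per coordinate, is an averaging matrix. Hence $V_1=O(\kappa^2Z)$ for $Y\le\kappa^2Z$, uniformly in $N$. Weights that depend on both agent and coordinate remove the dependence on the network size here, and the algorithm is still linear.

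\section*{Conclusions}

With known curvature bounds and known budgets on the variation of the optimal primal-dual pair, the dimension-free minimax problem for the Lagrangian regret and for the tracking error is a linear filtering problem. Any worst-case benefit of adaptive momentum for these criteria must come from outside this model. Possible sources are unknown parameters, low dimension, limited messages, or further regularity of the costs in time. The exact minimax value of the agent regret remains open.

\appendices

\section{Proof of Lemma~\ref{lem:interp}}\label{app:interp}

Drop the index $i$. Put $\hat u=u+S\xi/2$ and
\[
\phi(x)=\tfrac12\norm x_L^2-f(p+x)+f(p)+\ip qx.
\]
The conditions on $f$ say that $\phi$ and $\frac12\norm\cdot_S^2-\phi$ are convex, with $\phi(0)=0$, $\nabla\phi(0)=0$ and $\nabla\phi(\xi)=\hat u$. Direct expansion gives
\[
\sigma=\ip{\hat u}\xi-\norm{\hat u}^2_{S^{-1}},\qquad \ell^1=\tfrac12\norm\xi_L^2-\tfrac12\norm{\hat u}^2_{S^{-1}}.
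\]
Cocoercivity gives $\sigma\ge0$. Since $0$ minimizes $\phi$, we also have $0\le\phi(\xi-S^{-1}\hat u)\le\phi(\xi)-\frac12\norm{\hat u}^2_{S^{-1}}$. Hence $f(p+\xi)-f(p)-\ip q\xi\le\ell^1$.

Conversely, let $\sigma\ge0$. If $\hat u=0$, take $\phi=0$. Otherwise take
\[
\phi(x)=\max_{0\le\lambda\le1}\Big\{\lambda\big(\ip{\hat u}x-\sigma\big)-\tfrac12\lambda^2\norm{\hat u}_{S^{-1}}^2\Big\}.
\]
This is a convex $C^1$ function of Huber type. Its second derivative in a direction $x'$ is at most $\ip{\hat u}{x'}^2/\norm{\hat u}_{S^{-1}}^2\le\norm{x'}_S^2$. The maximizer is $\lambda=0$ at $x=0$ and $\lambda=1$ at $x=\xi$. So the required conditions hold, and $\phi(\xi)=\frac12\norm{\hat u}^2_{S^{-1}}$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}

We may assume $\Lambda^\theta>0$. Fix $\varepsilon\in(0,\frac12)$.

\emph{Step 1: positive slack in every round.} Let the scenario have length $T_0$. Add $k\ge T_0$ independent copies, delayed by $0,\dots,k-1$ rounds. For $T_0-1\le t\le k-1$, the expected value of $\sigma_i$ in round $t$ is $\Sigma_i\ge0$. In the other $2(T_0-1)$ rounds it is bounded below independently of $k$.

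For each round, add an independent copy of $\mathcal S_0$ delayed to that round. Multiply this copy by a large constant in the $2(T_0-1)$ exceptional rounds, and by $k^{-1/2}$ in the others. All expected slacks become positive. The losses do not decrease, and the profile changes by $O(1)$ as $k\to\infty$.

Finally, multiply the sum by $\sqrt{(1-\varepsilon)/k}$. For large $k$ we obtain a scenario, of some length $T$, with loss at least $(1-\varepsilon)\Lambda^\theta$, with $\hat Z<Z$ and $\hat Y<Y$, and with $\E\,\sigma_i(\xi_i^t,u_i^t)>0$ for all $i$ and $t<T$. Fix this scenario.

\emph{Step 2: answering an algorithm.} Form $n\times m$ matrices whose columns are $m$ independent copies of the scenario, multiplied by $m^{-1/2}$. We keep the same symbols. Run any algorithm with the answers
\[
g_i^t=C_ix_i^t-y_i^t.
\]
By induction and~\eqref{eq:triangle}, $x_i^t$ is a Borel function of $\{y_j^s:s\le t-\delta_{ij}\}$. Therefore $\Delta_i^t\triangleq x_i^t-p^t-\xi_i^t$ is independent of $(\xi_i^t,u_i^t)$. Moreover,
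\begin{equation}\label{eq:answers}
x_i^t-p^t=\xi_i^t+\Delta_i^t,\qquad g_i^t=q_i^t+C_i(x_i^t-p^t)-u_i^t.
\end{equation}

Let $F$ be $\sigma_i$ or $\ell_i^\theta$, and drop the indices. We can write
\[
F(\xi+\Delta,u)=F(\xi,u)+\ip\Delta\omega+\norm\Delta_H^2,
\]
where $H\succ0$ and $\omega$ is a fixed linear function of $(\xi,u)$, applied to each column. Put $\chi=\ip\Delta\omega/\norm\Delta_H$, with $\chi=0$ if $\Delta=0$. Then
\[
F(\xi+\Delta,u)\ge F(\xi,u)-\chi^2/4.
\]
The columns of $\omega$ are independent and centered, with covariance $O(1/m)$, and $\omega$ is independent of $\Delta$. Conditioning on $\Delta$ gives $\E\chi^2=O(1/m)$. The variables $F(\xi,u)$, $Z_T$ and $Y_T$ have the same expectations as in the scenario, and variances $O(1/m)$. None of these constants depends on the algorithm.

By Markov's and Chebyshev's inequalities, there is therefore an $m$ such that, for every algorithm, the following event has positive probability:
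\[
\sigma_i(x_i^t-p^t,u_i^t)\ge0\ \text{ for all }i,t,\qquad Z_T\le Z,\qquad Y_T\le Y,\qquad \sum_{t,i}\ell_i^\theta(x_i^t-p^t,u_i^t)\ge(1-2\varepsilon)\Lambda^\theta.
\]

\emph{Step 3: fitting the costs.} Fix an outcome in this event. By~\eqref{eq:answers} and Lemma~\ref{lem:interp}, there are costs $f_i^t$ satisfying Assumption~\ref{as:curv} with $\nabla f_i^t(p^t)=q_i^t$ and $\nabla f_i^t(x_i^t)=g_i^t$. Choose them to attain the maximum in that lemma. Since $\sum_iq_i^t=0$, the point $p^t$ minimizes $f^t$. On this fixed cost sequence the algorithm reproduces the same trajectory, so $J_T^\theta\ge(1-2\varepsilon)\Lambda^\theta$. Let $\varepsilon\to0$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:filter}}\label{app:filter}

Put $Q'=Q+\varepsilon\bM$. Note that $\Gamma\succ0$ and $\Omega\succ0$. Fix $T>D$.

\emph{Step 1: Gaussian inputs.} Let $(e^t,v^t)_{0\le t<T}$ be any centered Gaussian family, with $e^t,v^t\in(\R^n)^N$. Set $w^t=\sum_{s\le t}v^s$, let $(p^t,q^t)$ correspond to $w^t$, and put $o^t=w^t+e^t$. Let $\cF_i^t$ be generated by $\{o_j^s:s\le t-\delta_{ij}\}$. Define
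\[
\xi_i^t=\E[p^t\mid\cF_i^t]-p^t,\qquad \tilde e_i^t=e_i^t-\E[e_i^t\mid\cF_i^t],\qquad u_i^t=\tilde e_i^t-(A_i-C_i)\xi_i^t.
\]
By Gaussianity, $(\xi_i^t,u_i^t)$ is independent of $\cF_i^t$. The vector $p^t+\xi_i^t$ is $\cF_i^t$-measurable. Also,
\[
y_j^s=o_j^s-\E[e_j^s\mid\cF_j^s]-(A_j-C_j)(p^s+\xi_j^s).
\]
By~\eqref{eq:triangle}, this is $\cF_i^t$-measurable whenever $s\le t-\delta_{ij}$. So we have a scenario. Combining~\eqref{eq:dual}, \eqref{eq:square} and $\E\norm{\tilde e^t}_\Gamma^2\le\E\norm{e^t}_\Gamma^2$ gives
\begin{equation}\label{eq:mmse}
\sum_t\E\norm{\xi^t}_{Q'}^2\le\sum_t\E\big(\norm{e^t}_\Gamma^2+\norm{v^t}_\Omega^2\big).
\end{equation}

\emph{Step 2: one estimator for all inputs.} Consider estimators $x^t=\sum_{s\le t}\bK_{t,s}o^s$ with $(\bK_{t,s})_{ij}=0$ for $t-s<\delta_{ij}$. Their error is
\[
x^t-K_\star w^t=\sum_{s\le t}(\bK_{t,s}e^s+\bE_{t,s}v^s),\qquad \bE_{t,s}\triangleq\sum_{s'=s}^t\bK_{t,s'}-K_\star.
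\]
The conditional expectations in Step 1 are estimators of this form. The total mean squared error, in the norm $Q'$, is convex in $\bK$ and linear in the covariance of $(e,v)$. The covariances for which the right side of~\eqref{eq:mmse} equals one form a compact convex set.

By the minimax theorem and~\eqref{eq:mmse}, the infimum over $\bK$ of the largest such error is at most one. The infimum is attained, because inputs with $v=0$ show that this largest error is coercive in $\bK$. For a minimizer, rank-one covariances give
\begin{equation}\label{eq:tv}
\sum_t\Big\lVert\sum_{s\le t}(\bK_{t,s}e^s+\bE_{t,s}v^s)\Big\rVert_{Q'}^2\le\sum_t\big(\norm{e^t}_\Gamma^2+\norm{v^t}_\Omega^2\big)
\end{equation}
for all real inputs, and hence for all complex inputs.

\emph{Step 3: time invariance.} Define the polynomials
\[
\tilde K(z)=\frac1T\sum_{t<T}\sum_{k=0}^t\bK_{t,t-k}z^k,\qquad \tilde E(z)=\frac1T\sum_{t<T}\sum_{k=0}^t\bE_{t,t-k}z^k.
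\]
For $|z|=1$, use the inputs $e^s=z^{-s}e$ and $v^s=z^{-s}v$ in~\eqref{eq:tv}. Multiply the output at time $t$ by $z^t$ and average over $t$. Jensen's inequality gives
\begin{equation}\label{eq:avg}
\norm{\tilde K(z)e+\tilde E(z)v}_{Q'}^2\le\norm e_\Gamma^2+\norm v_\Omega^2.
\end{equation}
Summation by parts gives
\[
K_\star+(1-z)\tilde E(z)=\tilde K(z)-\frac1T\sum_{t<T}z^{t+1}\bE_{t,0}.
\]
By~\eqref{eq:tv}, $\sum_t\norm{\bE_{t,0}v}_{Q'}^2\le\norm v_\Omega^2$. By Cauchy--Schwarz, the last term above is thus $O(T^{-1/2})$, uniformly on the unit circle.

For $k<\delta_{ij}$, the coefficient of $z^k$ in $\tilde E_{ij}$ is $-(1-k/T)\bar A^{-1}$. Replace each of these coefficients by $-\bar A^{-1}$, and call the resulting polynomial $E$. The change is $O(1/T)$. Then $K\triangleq K_\star+(1-z)E$ is admissible, and $(K,E)=(\tilde K,\tilde E)+O(T^{-1/2})$ uniformly on the unit circle. Since $Q\prec Q'$, inequality~\eqref{eq:avg} implies~\eqref{eq:cert2} for large $T$. \hfill$\square$

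\section{Proof of Theorem~\ref{th:law}(i)}\label{app:upper}

Take $\theta=\nu_i=1$, so that $A_i=Q_i=\kappa M_i$ and $\Gamma_i=M_i^{-1}/(\kappa-1)$. Algorithm~\ref{alg:explicit} is Algorithm~\ref{alg:fgt} with $K(z)=k(z,W)\bL^{-1}$, where
\[
k(z,\lambda)=\frac{z\,(1-\gamma+\gamma\lambda z^r)(1-z^r)}{1-z^r+\beta(1-\lambda)z^r},\qquad k(z,1)=z(1-\gamma+\gamma z^r).
\]
For each eigenvalue $\lambda$ of $W$, there is no pole in $|z|\le1$. In the power series, $W^h$ appears only with powers of $z$ of degree at least $1+hr$. So $K$ is admissible.

Substitute $e=\bL e'$ and $q=\bL q'$ in~\eqref{eq:cert}, and divide by $\kappa$. The condition becomes
\[
\norm{k(z,W)(\one p-q'+e')-\one p}_\bM^2\le\frac{\norm{e'}_\bM^2}{1-1/\kappa}+2|1-z|^2\Big(\frac a\kappa\norm{\one p}_\bM^2+b\norm{q'}_\bM^2\Big),
\]
where $q'$ is orthogonal to the consensus subspace. Decompose along the eigenspaces of $W$ and apply Cauchy--Schwarz. By continuity, it suffices that for $|z|=1$, $z\ne1$, and every eigenvalue $\lambda\le\frac12$,
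\begin{align}
\Big(1-\frac1\kappa\Big)|k(z,1)|^2+\frac{\kappa\,|k(z,1)-1|^2}{2a|1-z|^2}&\le1,\label{eq:mode1}\\
|k(z,\lambda)|^2\Big(1-\frac1\kappa+\frac1{2b|1-z|^2}\Big)&\le1.\label{eq:mode2}
\end{align}
We have $|k(z,1)|\le1$ and $|k(z,1)-1|\le(1+\gamma r)|1-z|$. So~\eqref{eq:mode1} holds with $a=\kappa^2(1+\gamma r)^2/2$.

Next, put $\beta'=\beta(1-\lambda)\in[\beta/2,\beta]$. On the unit circle, $|1-z^r+\beta'z^r|^2=(1-\beta')|1-z^r|^2+\beta'^2$. Hence, whenever $k(z,\lambda)\ne0$,
\[
|k(z,\lambda)|^{-2}\ge\frac1{(1-\gamma(1-\lambda))^2}\Big(1-\beta'+\frac{\beta^2}{4r^2|1-z|^2}\Big).
\]
So~\eqref{eq:mode2} holds with $b=2r^2/\beta^2$ in two cases: when $\gamma=\beta$, and when $\gamma=0$ and $\beta=1/\kappa$. We now apply Theorem~\ref{th:main}(i) three times.
\begin{itemize}
\item If $Y\le\kappa^2Z$, the choice $\gamma=\beta=(Y/(\kappa^2Z))^{1/4}$ gives $aZ+bY\le\kappa^2Z+3r^2\kappa\sqrt{ZY}$.
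\item The choice $\gamma=0$, $\beta=1/\kappa$ gives $aZ+bY\le\kappa^2Z+2r^2\kappa^2Y$.
\item Take the projection for $W$, with $r=D$ and $\gamma=\beta=1$. Then $k(z,0)=0$, so $b=0$ is allowed, and $aZ\le\kappa^2Z+D^2\kappa^2Z$.
\end{itemize}
If $Y\le\kappa^2Z$, then $\Phi=\min\{\kappa\sqrt{ZY},\kappa^2Y\}$ and the first two choices suffice. Otherwise $\Phi=\kappa^2Z$ and the third applies. \hfill$\square$

\section{Proof of Theorem~\ref{th:law}(ii)}\label{app:lower}

All scenarios below are supported on coordinate $k$, which we rescale so that $\bar M_{kk}=1$. Call the two sets $\cA$ and $\cB$. By scaling and Lemma~\ref{lem:real}, any scenario with nonnegative slacks gives
\begin{equation}\label{eq:ratio}
V_0(Z,Y)\ge\Lambda^0\min\{Z/\hat Z,\ Y/\hat Y\}.
\end{equation}

Let $\omega$ be a standard Gaussian scalar. Put $p^t=\alpha_t\omega$ and $q_i^t=\pi_ih_{i,t}\omega$, where the coefficients are deterministic and $\sum_i\pi_ih_{i,t}=0$. Choose times $T_i$ with $T_i\le T_j+\delta_{ij}$ for all $i,j$. Call agent $i$ \emph{blind} in the rounds $t<T_i$. In those rounds set $\xi_i^t=-p^t$ and $u_i^t=q_i^t-C_ip^t$, so that $y_i^t=0$. In later rounds set $\xi_i^t=u_i^t=0$.

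For a blind agent all variables in~\eqref{eq:known} vanish, so this is a scenario. A blind round contributes $\pi_i\alpha_t^2/2$ to $\Lambda^0$, and it contributes
\begin{equation}\label{eq:slack}
\frac{\pi_i}{\kappa-1}\big((\kappa+1)\alpha_th_{i,t}-\kappa\alpha_t^2-h_{i,t}^2\big)
\end{equation}
to $\Sigma_i$. The other rounds contribute nothing. The variations are
\[
\hat Z=\sum_t(\alpha_t-\alpha_{t-1})^2,\qquad\hat Y=\frac1\kappa\sum_{t,i}\pi_i(h_{i,t}-h_{i,t-1})^2.
\]

For integers $1\le\tau\le t_0$, let $\rho_\tau(t)$ be the ramp that equals $0$ for $t\le t_0-\tau$, equals $1$ for $t\ge t_0$, and is linear in between. Its squared increments sum to $1/\tau$. Moreover,
\[
\sum_{t<t_0}\rho_\tau(t)^2\le\tau-1,\qquad\sum_{t\le t_0}\rho_\tau(t)^2\ge\tau/3.
\]
We always take $t_0$ large enough for the ramps in use.

\emph{Step 1: the term $\kappa^2Z$.} Take $h=0$, $\alpha=\rho_\tau$ with $\tau=\lceil(\kappa-1)/8\rceil$, and $T_i=t_0$. End the scenario with round $t_0$, and in that round use $\xi_i=-p^{t_0}$ and $u_i=0$ instead. All earlier $y_j^s$ vanish, so this is still a scenario. Since $\kappa/(\kappa-1)\le2$,
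\[
\Sigma_i\ge\pi_i\big((\kappa-1)/4-2(\tau-1)\big)\ge0.
\]
Also $\Lambda^0\ge\tau/6$, $\hat Z=1/\tau$ and $\hat Y=0$. Hence $V_0\ge\tau^2Z/6\ge\kappa^2Z/1536$.

\emph{Step 2: the network term for $\kappa\le2^{12}$.} Take length $D_0$, $T_i=d(\cB,i)$ and $\alpha_t=(t+1)/D_0$. Put $h_{i,t}=\alpha_t$ outside $\cB$, and $h_{i,t}=-\alpha_t(1-\pi(\cB))/\pi(\cB)$ on $\cB$. Agents in $\cB$ are never blind, and~\eqref{eq:slack} vanishes for the others.

Agents in $\cA$ are always blind, so $\Lambda^0\ge D_0/24$. Also $\hat Z=1/D_0$ and $\hat Y\le3/(2D_0)$. By~\eqref{eq:ratio},
\[
V_0\ge\frac{D_0^2}{36}\min\{Z,Y\}\ge\frac{D_0^2\Phi}{36\kappa^2}.
\]
This suffices in the stated range of $\kappa$.

\emph{Step 3: the network term for $\kappa\ge2^{12}$.} Put $D_1=\lceil D_0/2\rceil$ and
\[
\cA'=\{i:d(i,\cB)\ge D_1\}\supseteq\cA,\qquad \cB'=\{i:d(i,\cA)\ge D_1\}\supseteq\cB.
\]
These two sets cover all agents. Fix $\lambda\in[16,\kappa/256]$, and let
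\[
\tau=\Big\lceil\frac{\lambda D_1}{16}\Big\rceil,\qquad\tau'=\Big\lceil\frac{\kappa D_1}{256\lambda}\Big\rceil.
\]
For each ordered pair $(U,U')$ among $(\cA',\cB)$, $(\cB,\cA')$, $(\cB',\cA)$ and $(\cA,\cB')$, take the scenario of length $t_0+D_1$ given by
\[
T_i=t_0+\min\{d(U',i),D_1\},\qquad\alpha_t=\rho_\tau(t),\qquad
h_{i,t}=\lambda\rho_{\tau'}(t)\Big(\frac{1_U(i)}{\pi(U)}-\frac{1_{U'}(i)}{\pi(U')}\Big).
\]
Add independent copies of these four scenarios.

Consider the cross terms $\alpha_th_{i,t}$ in~\eqref{eq:slack}. Before $t_0$ all agents are blind, and these terms cancel between $(U,U')$ and $(U',U)$. From $t_0$ on, agents in $U'$ are not blind. Agents in $U$ stay blind for $D_1$ rounds, with $\alpha_th_{i,t}\ge\lambda$. Every agent lies in $U$ for at least one pair, and $|h_{i,t}|\le4\lambda$. Therefore
\[
\frac{\kappa-1}{\pi_i}\,\Sigma_i\ge\kappa\lambda D_1-4\kappa(\tau-1)-4\kappa D_1-64\lambda^2(\tau'-1)-64\lambda^2D_1\ge0,
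\]
because each subtracted term is at most $\kappa\lambda D_1/4$. The rest of the profile satisfies
\[
\Lambda^0\ge\frac\tau6\ge\frac{\lambda D_1}{96},\qquad\hat Z=\frac4\tau\le\frac{64}{\lambda D_1},\qquad\hat Y\le\frac{32\lambda^2}{\kappa\tau'}\le\frac{2^{13}\lambda^3}{\kappa^2D_1}.
\]
By~\eqref{eq:ratio}, $V_0\ge2^{-20}D_1^2\min\{\lambda^2Z,\kappa^2Y/\lambda^2\}$.

Choose for $\lambda^2$ the point of $[2^8,2^{-16}\kappa^2]$ nearest to $\kappa\sqrt{Y/Z}$. The minimum then equals $\kappa\sqrt{ZY}$, $2^{-8}\kappa^2Y$ or $2^{-16}\kappa^2Z$. In each case it is at least $2^{-16}\Phi$. Averaging the network bound with the bound of Step 1 completes the proof. \hfill$\square$

\section{Proofs of Corollaries~\ref{cor:agent} and~\ref{cor:static}}\label{app:cor}

For Corollary~\ref{cor:agent}, the function $f^t$ is $N\mu$-strongly convex and $N\kappa\mu$-smooth. This gives $J_T^0\le\frac1N\sum_iR_{T,i}\le\kappa J_T^0$. Convexity gives $R_T\le\frac1N\sum_iR_{T,i}$. The claims follow from~\eqref{eq:value}.

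For Corollary~\ref{cor:static}, use the notation of the upper bound in Section~\ref{sec:analysis}. Lemma~\ref{lem:interp}, strong convexity and~\eqref{eq:square} give
\[
\norm{e^t}_\Gamma^2\le\norm{\xi^t}_Q^2-\norm{\xi^t}_\bM^2\le\lambda^2\norm{\xi^t}_Q^2
\]
for some $\lambda\in(0,1)$. By~\eqref{eq:cert2}, the gain of $K(z)$ from $\norm\cdot_\Gamma$ to $\norm\cdot_Q$ is at most one on the unit circle. For $\rho<1$ close to one, $K$ and $E$ have no poles in $|z|\le1/\rho$, and this gain is at most some $\lambda'<1/\lambda$ on $|z|=1/\rho$.

Put $X_T^2=\sum_{t<T}\rho^{-2t}\norm{\xi^t}_Q^2$. Since $v^t=0$ for $t\ge1$, equation~\eqref{eq:loop} and Parseval's identity give $X_T\le\lambda\lambda'X_T+O(1)$, uniformly in $T$. So $X_T$ is bounded, and $\norm{\xi^t}=O(\rho^t)$. \hfill$\square$

\end{document}
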